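\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cG}{\mathcal G}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Spectral Certifiability of Subgaussian Distributions\\ and Robust Estimation without Sum-of-Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the moments of every subgaussian distribution can be certified by singular values. If $X\in\R^d$ is centered and $s$-subgaussian, then for every $k$ the random tensor $X^{\otimes k}$ is a sum of at most $2^k$ tensors, each having a flattening of bounded operator norm. These norms add up to at most $(Csk)^k$. Sum-of-squares certifiability alone does not imply such a decomposition.

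We use it to remove semidefinite programming from robust estimation with higher moments. Fix $k\ge2$ and $\gamma>0$, and suppose that $s$ and a small enough contamination rate $\eps$ are known. From $n=\tO(d^k/\eps+d/\eps^2)$ samples with unknown covariance, we estimate the mean to error $O(s\,\eps^{1-1/(2k)})$ in $\tO(n^{\omega+\gamma})$ arithmetic operations, where $\omega$ is the exponent of matrix multiplication. For error $O(s\,\eps^{3/4})$, the running time improves to $\tO(nd^{\omega-1})$. Diakonikolas, Hopkins, Pensia and Tiegel asked for this error with $O_\eps(d^2)$ samples in time $\tO(nd)$. We meet that target up to a logarithm in the sample size and a factor $d^{\omega-2}$ in the time. We also give spectral algorithms for covariance estimation, list-decodable mean estimation and, for hypercontractive distributions, linear regression.
\end{abstract}

\section{Introduction}

\paragraph{Motivation: Accuracy \emph{vs} Running Time in Robust Statistics}
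In robust mean estimation, $n$ independent samples are drawn from a distribution on $\R^d$. An adversary inspects them and replaces $\lceil\eps n\rceil$ of them. We call the result an \emph{$\eps$-corrupted sample}, and we wish to recover the mean from it.

There are two kinds of efficient algorithms for this task. \emph{Spectral filters} look for large eigenvalues of the sample covariance and discard the points responsible. They run in nearly linear time \cite{DHL19,DL22}. When the covariance is bounded but unknown, their error is of order $\sqrt\eps$. \emph{Sum-of-squares} (SoS) algorithms use moments of order $2k$ and reach error $\eps^{1-1/(2k)}$ \cite{HL18,KSS18}. They require the moment bounds to have SoS proofs, and they solve semidefinite programs with $\Omega_k(d^{2k})$ variables.

\paragraph{Subgaussian Distributions and Their Certificates}
A random vector $X$ with mean $\mu$ is \emph{$s$-subgaussian} if $(\E|\ip{v,X-\mu}|^q)^{1/q}\le s\sqrt q\,|v|$ for all $v$ and all $q\ge1$. Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT24} proved that the even-order bounds always have SoS proofs, up to a constant factor. The algorithms of the second kind therefore apply to all subgaussian distributions. Their argument is by duality and does not describe the certificates. They closed by asking whether large convex programs can be avoided, and specifically whether error $O(\eps^{3/4})$ is attainable with $O_\eps(d^2)$ samples in time $\tO(nd)$.

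The obvious spectral approach is to filter the lifted points $X^{\otimes k}$. It fails already for $k=2$. For a mixture of two centered Gaussians with covariances $I$ and $2I$, the covariance of $X^{\otimes2}$ has an eigenvalue of order $d$. A large eigenvalue is thus no evidence of outliers.

\paragraph{This Work: Is Sum-of-Squares Needed?}
\begin{question}\label{q:main}
\emph{Do the higher moments of an arbitrary subgaussian distribution have spectral certificates? Can these be found, in the presence of outliers, at the cost of basic linear algebra?}
\end{question}

\subsection{Main Result: Subgaussian Moments Have \emph{Spectral} Certificates}

For $A\in(\R^d)^{\otimes k}$ and $J\subseteq[k]$, let $A_{[J]}$ be the matrix whose rows are indexed by the modes in $J$ and whose columns are indexed by the other modes.

\begin{definition}[Flattening norm]\label{def:N}
For a random tensor $A\in(\R^d)^{\otimes k}$, let
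\[
\|A\|_J=\big\|\E\,A_{[J]}^\top A_{[J]}\big\|^{1/2},
\qquad
N(A)=\inf\Big\{\sum_{J\subseteq[k]}\|A^J\|_J\ :\ A=\sum_{J\subseteq[k]}A^J\Big\}.
\]
\end{definition}

By Cauchy--Schwarz, $\E\ip{A,v^{\otimes k}}^2\le N(A)^2|v|^{2k}$. A decomposition of $X^{\otimes k}$ therefore certifies the moments of order $2k$ through the top eigenvalues of $2^k$ matrices.

\begin{theorem}[Spectral certifiability]\label{thm:main}
There is a universal constant $C$ such that every centered $s$-subgaussian vector $X\in\R^d$ satisfies
\[
N(X^{\otimes k})\le(Csk)^k\qquad\text{for all }k\ge1.
\]
The terms of the decomposition can be taken to be functions of $X$. For $k=2$, two symmetric terms suffice, with $J=\emptyset$ and $J=\{1\}$.
\end{theorem}

\paragraph{Discussion}
Cauchy--Schwarz and eigenvalue bounds have SoS proofs. Theorem~\ref{thm:main} therefore recovers the dimension-free certificates of \cite{DHPT24}, although with $k$ in place of their optimal $\sqrt k$. There is no implication in the other direction: some distributions have SoS-certifiable fourth moments and $N(X^{\otimes2})\gtrsim d^{1/4}$ (Remark~\ref{rem:sep}).

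\subsection{Algorithmic Implications of Theorem~\ref{thm:main}}

We count arithmetic operations. Throughout, $\omega\in[2,3]$ is an exponent for which products and singular value decompositions of $m\times m$ matrices cost $\tO(m^\omega)$. One may take $\omega=2.372$ \cite{ADV25,BGKS23}. We treat these decompositions as exact. For a large universal constant $C$, put
\[
n_0(k,\eps)=C\big(k(2d)^k\log(2d)/\eps+d/\eps^2\big).
\]

\begin{theorem}[Robust mean and covariance estimation]\label{thm:alg}
Fix $k\ge2$ and $\gamma\in(0,1)$, and let $\eps$ be below a universal constant. Suppose we are given $s$, $\eps$, and an $\eps$-corrupted sample of size $n\ge n_0(k,\eps)$ from an $s$-subgaussian distribution with unknown mean $\mu$ and covariance $\Sigma$. There is an algorithm that, with probability at least $0.9$, outputs $\widehat\mu$ and $\widehat\Sigma$ with
\[
|\widehat\mu-\mu|\le C_\gamma\,sk\,\eps^{1-1/(2k)},\qquad
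\|\widehat\Sigma-\Sigma\|\le C_\gamma\,s^2k^2\eps^{1-1/k}.
\]
Its running time is $\tO(n\,d^{k(\omega-1+\gamma)})\le\tO(n^{\omega+\gamma})$. For $k=2$, the same guarantees hold with universal constants in time $\tO(nd^{\omega-1})$.
\end{theorem}

Up to the factor $d^{k\gamma}$, the first running time is that of forming the $d^k\times d^k$ empirical moment matrix by square matrix products. The second is that of forming the $d\times d$ sample covariance in the same way. It is $\tO(nd)$ only if $\omega=2$, so the question of \cite{DHPT24} remains open in its literal form.

Table~\ref{tab} lists further consequences. To our knowledge, earlier efficient algorithms with these rates for arbitrary subgaussian distributions all solve SoS relaxations.

\begin{table}[h]
\centering\small
\caption{Guarantees for fixed $k\ge2$, $\gamma$ and $s$. Logarithmic factors in the time are omitted. The hypercontractive rows need a known bound $\kappa$ on the condition number, and $\eps$ small in terms of $k,\gamma,s$. In the last row, $\alpha$ is the fraction of inliers.}\label{tab}
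\begin{tabular}{@{}lllll@{}}
\toprule
Task & Inliers & Error & Time & Theorem\\
\midrule
Mean & subgaussian & $\eps^{3/4}$ & $nd^{\omega-1}$ & \ref{thm:alg}\\
Mean & subgaussian & $\eps^{1-1/(2k)}$ & $n^{\omega+\gamma}$ & \ref{thm:alg}\\
Mahalanobis mean & hypercontractive & $\eps^{1-1/(2k)}$ & $n^{\omega+\gamma}\log\kappa$ & \ref{thm:hyper}\\
Relative covariance & hypercontractive & $\eps^{1-1/k}$ & $n^{\omega+\gamma}\log\kappa$ & \ref{thm:hyper}\\
Linear regression & hypercontractive & $\eps^{1-1/k}$ & $n^{\omega+\gamma}\log\kappa$ & \ref{thm:hyper}\\
List-decodable mean & subgaussian & $\alpha^{-C_\gamma/k}$ & $\alpha^{-4}n^{\omega+1+\gamma}$ & \ref{thm:list}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Overview of Techniques}

\paragraph{Deconvolving a Gaussian}
After rescaling, Talagrand's comparison theorem gives a standard Gaussian $G$ with $X=\E[G\mid X]$. We may choose the coupling so that $G$ is strongly log-concave given $X$. Then
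\[
XX^\top=\E[GG^\top-I\mid X]+\big(I-\operatorname{Cov}(G\mid X)\big).
\]
The first term has bounded covariance as a vector in $\R^{d^2}$. The second has operator norm at most one. For general $k$, we expand $X^{\otimes k}$ into products of one conditional Hermite tensor and several conditional cumulants. Each such product has a bounded flattening.

\paragraph{Trading Rank for Iterations}
We search for the decomposition with the Frank--Wolfe method, whose steps are singular value decompositions. When no step makes progress, the residual identifies outliers, and downweighting them makes progress instead. Reaching the required accuracy in this way takes polynomially many iterations.

We therefore stop early. The small singular values of the residual are already certified, and the rest has low rank. We restart on that low-rank part. Each iteration is now cheaper, so we can afford more of them and reduce the rank by a larger factor. After $O(\log(2/\gamma))$ restarts the rank is zero.

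\paragraph{Fourth Moments without the Moment Matrix}
In time $nd^{\omega-1}$ we cannot even write down the lifted points. For $k=2$ we keep the fourth-moment operator $M$ implicit and dominate it as $M\preceq\lambda I+V$. We can sample a Gaussian matrix with covariance $V$ by solving ridge regressions. Gaussian integration by parts then controls the fourth moment in every direction on which this matrix is typically small. Matrix multiplicative weights covers all directions in $O(\log d)$ rounds.

\subsection{Related and Prior Work}

\paragraph{Certifiable Moments}
SoS moment certificates entered robust statistics in \cite{HL18,KSS18} and were applied to regression in \cite{BP21}. The size of the resulting programs was reduced in \cite{ST21}. The certifiability theorem of \cite{DHPT24} was recently extended to log-concave distributions by Storozhenko \cite{Sto26}. Hopkins and Tiegel \cite{HT26} study worst-case approximation of the same moments. There is evidence that efficient algorithms need $d^{\Omega(k)}$ samples for the rates above \cite{DKKPP22a,DKPP24}.

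\paragraph{Fast Algorithms}
Robust covariance estimation for Gaussians is possible in roughly matrix multiplication time \cite{CDGW19,LY20}. These algorithms use the fact that Gaussian fourth moments are determined by second moments. Fast algorithms extracted from SoS proofs are known for several random tensor problems \cite{HSSS16}. Liu and Li \cite{LL22} cluster translates of a Poincar\'e distribution without SoS.

\paragraph{Borrowed Ideas}
The coupling in Lemma~\ref{lem:coupling} is not new, and we include its proof for completeness. Van Handel \cite{vH25}, using a tensorization argument of J.~Liu, derived Gaussian domination in convex order from Talagrand's theorem. The maximum-entropy choice of coupling appears in the work of Hua, Song and Tudose \cite{HST26}. Iterating the Poincar\'e inequality, as in Lemma~\ref{lem:cum}, follows \cite{KSS18,LL22}. Sums of flattening norms are familiar from noncommutative Khintchine inequalities \cite{LP91}. Our list-decoding reduction follows the difference-of-pairs method of \cite{DKKPP22b}.

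\section{Preliminaries}

\paragraph{Notation}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The letter $C$ denotes universal constants, and $C_\gamma$ constants depending only on $\gamma$. The notation $\tO$ hides logarithmic factors and factors depending only on $k$ and $\gamma$. We assume $d\ge2$.

\subsection{Data Tensors}

A \emph{data tensor} $T\in\R^n\otimes(\R^d)^{\otimes k}$ has rows $T_1,\dots,T_n$. Its rank and column space are those of the corresponding $n\times d^k$ matrix. Let $\|T\|_J$ be the operator norm of the flattening whose rows are indexed by $[n]$ and the modes in $J$. Define $N(T)$ from these norms as in Definition~\ref{def:N}. For $\cG\subseteq[n]$, the tensor $T_\cG$ has its rows outside $\cG$ set to zero. For weights $w\ge0$, the tensor $\sqrt w\,T$ has rows $\sqrt{w_i}\,T_i$.

\begin{fact}\label{fact:N}
\leavevmode
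\begin{enumerate}[label=(\alph*),nosep]
\item For unit $v$, $\sum_i\ip{T_i,v^{\otimes k}}^2\le N(T)^2$.
\item The dual norm $N^*(T)$ is the largest nuclear norm among the $2^k$ flattenings.
\item Applying a matrix $L$ to any one mode, including the first, multiplies $N$ by at most $\|L\|$. Permuting the last $k$ modes preserves $N$.
\item The data tensor with rows $T_i\otimes T'_j$, indexed by pairs $(i,j)$, has norm at most $N(T)N(T')$.
\item If $T$ has rank at most $m$, then $\|T\|_F^2\le\sqrt{md^k}\,N(T)^2$.
\end{enumerate}
\end{fact}
\begin{proof}
Parts (a), (c) and (d) hold term by term in a decomposition. For (b), the unit ball of $N$ is the convex hull of the unit balls of the norms $\|\cdot\|_J$. For (e), project each term $T^J$ onto the column space of $T$. Its $J$-flattening then has rank at most $\min(md^{|J|},d^{k-|J|})\le\sqrt{md^k}$.
\end{proof}

\subsection{Comparison and Poincar\'e Inequalities}

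Talagrand's theorem, applied to a concatenation of independent subgaussian vectors, gives the following.

\begin{fact}[{\cite{Tal21}; \cite[Corollary 8.6.3]{Ver18}}]\label{fact:tal}
Let $X_1,\dots,X_n$ be independent, centered and $s$-subgaussian in $\R^d$, and let $G_1,\dots,G_n$ be independent standard Gaussians. For every finite nonempty $\mathcal T\subset(\R^d)^n$,
\[
\E\max_{t\in\mathcal T}\sum_i\ip{t_i,X_i}\le Cs\,\E\max_{t\in\mathcal T}\sum_i\ip{t_i,G_i}.
\]
\end{fact}

Call a distribution \emph{strongly log-concave} if it has a log-concave density with respect to the standard Gaussian measure.

\begin{fact}[\cite{BL76}]\label{fact:bl}
Every strongly log-concave distribution satisfies $\operatorname{Var}f\le\E|\nabla f|^2$ for smooth $f$.
\end{fact}

\subsection{Filtering}

Our algorithms start from weights $w_i=1/n$ and only decrease them. Let $\cG\subseteq[n]$ be an unknown set of inliers, and let $\theta\in(0,1/2]$. A decrease is \emph{$\theta$-safe} if at most a $\theta$ fraction of the removed weight comes from $\cG$. A sequence of $\theta$-safe decreases is $\theta$-safe. We call weights $\theta$-safe if they arise from uniform weights in this way. We use the following form of the standard filtering step.

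\begin{lemma}\label{lem:step}
Suppose we are given scores $\sigma_i\ge0$, vanishing where $w_i=0$, and a number $b>0$ with $\sum_{i\in\cG}\sigma_i\le b$. In time $O(n\log n)$ we can find $\delta_i\in[0,1]$, vanishing where $\sigma_i=0$, such that $\sum_i(1-\delta_i)\sigma_i\le b/\theta$. Moreover, the update $w_i\leftarrow(1-\eta\delta_i)w_i$ is $\theta$-safe for every $\eta\in[0,1]$.
\end{lemma}
\begin{proof}
If $\sum_i\sigma_i\le b/\theta$, take $\delta=0$. Otherwise put $\delta_i=\min(1,u\sigma_i/w_i)$, and find by sorting the value of $u$ for which $\sum_i(1-\delta_i)\sigma_i=b/\theta$. Then $\sum_{i\in\cG}\delta_iw_i\le ub$, while $\sum_i\delta_iw_i\ge u\sum_i(1-\delta_i)\sigma_i=ub/\theta$.
\end{proof}

\section{Spectral Certifiability of Subgaussian Distributions}

\subsection{A Gaussian Coupling and Its Cumulants}

\begin{lemma}[cf.\ \cite{vH25,HST26}]\label{lem:coupling}
There is a universal $c>0$ with the following property. Every finitely supported, centered, $c$-subgaussian vector $X$ can be coupled with a standard Gaussian $G$ so that $\E[G\mid X]=X$ and the law of $G$ given $X$ is strongly log-concave.
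\end{lemma}
\begin{proof}
Let $X$ take the values $x_l$ with probabilities $p_l>0$. For a tuple $h$ of affine functions $h_l(g)=a_l+\ip{b_l,g}$, define
\[
F(h)=\E\log\sum_lp_le^{h_l(G)}-\sum_lp_lh_l(x_l).
\]
Adding the same affine function to every $h_l$ does not change $F$. So restrict to the subspace $\sum_lp_lh_l=0$, on which $\phi=\max_lh_l$ is nonnegative.

Fix $\delta>0$, and apply Fact~\ref{fact:tal} to independent copies of $X$ and to
\[
\mathcal T=\Big\{(b_{l_1},\dots,b_{l_n}):\ \sum_ia_{l_i}\ge-\delta n\Big\}.
\]
The expected Gaussian maximum is at most $n\,\E\phi(G)+\delta n$. With probability tending to one, the labels of $X_1,\dots,X_n$ satisfy the constraint defining $\mathcal T$. Hence the left side of Fact~\ref{fact:tal} is at least $n\sum_lp_l\ip{b_l,x_l}-o(n)$. Let $n\to\infty$ and then $\delta\to0$. For small enough $c$, we get
\[
\sum_lp_lh_l(x_l)=\sum_lp_l\ip{b_l,x_l}\le\tfrac12\E\phi(G).
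\]
Therefore $F(h)\ge\frac12\E\phi(G)+\log\min_lp_l$. On our subspace, $\E\phi(G)$ is continuous, positively homogeneous, and positive for $h\neq0$. So $F$ attains its minimum.

At a minimizer, put $\pi_l(g)=p_le^{h_l(g)}/\sum_jp_je^{h_j(g)}$. The first-order conditions read $\E\pi_l(G)=p_l$ and $\E[\pi_l(G)G]=p_lx_l$. Given $G$, set $X=x_l$ with probability $\pi_l(G)$. This coupling has the right marginals and conditional means. The conditional density $\pi_l/p_l$ is log-concave because log-sum-exp is convex.
\end{proof}

\begin{lemma}\label{lem:cum}
Let $Z$ be strongly log-concave, let $\Lambda(z)=\log\E e^{\ip{z,Z}}$, and let $\kappa_j=\nabla^j\Lambda(0)$. Then $\|(\kappa_j)_{[\{1\}]}\|\le(j-1)!$ for every $j\ge2$.
\end{lemma}
\begin{proof}
Define symmetric tensors $P_j(x)$ by $e^{\ip{z,x}-\Lambda(z)}=\sum_j\ip{P_j(x),z^{\otimes j}}/j!$. Then $P_0=1$, and $\E P_j(Z)=0$ for $j\ge1$. If $U$ is symmetric with slices $U_1,\dots,U_d$, then $\partial_a\ip{U,P_j}=j\ip{U_a,P_{j-1}}$. Fact~\ref{fact:bl} and induction give
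\[
\E\ip{U,P_j(Z)}^2\le(j!)^2\|U\|_F^2 .
\]
Since $P_j$ is symmetric, this holds for all $U$.

Differentiating $\nabla\Lambda(z)=\E[Ze^{\ip{z,Z}-\Lambda(z)}]$ gives $\kappa_j=\E[(Z-\E Z)\otimes P_{j-1}(Z)]$ for $j\ge2$. Cauchy--Schwarz now yields $\ip{\kappa_j,u\otimes U}\le(j-1)!\,|u|\,\|U\|_F$.
\end{proof}

\subsection{From Cumulants to Flattenings: Proof of Theorem~\ref{thm:main}}

First let $X$ be as in Lemma~\ref{lem:coupling}. Let $\kappa_j$ be the cumulants of $G$ given $X$, so that $\kappa_1=X$. Set
\[
S_2=I-\kappa_2,\qquad S_j=-\kappa_j/(j-1)!\quad(j\ge3),\qquad Y_j=\E[H_j(G)\mid X].
\]
Here $H_j$ is the Hermite tensor, defined by $e^{\ip{z,g}-|z|^2/2}=\sum_j\ip{H_j(g),z^{\otimes j}}/j!$. By Lemma~\ref{lem:cum}, $\|(S_j)_{[\{1\}]}\|\le1$ for every value of $X$. By Jensen's inequality, $\E\ip{U,Y_j}^2\le j!\,\|U\|_F^2$.

Expand $\E[e^{\ip{z,G}-|z|^2/2}\mid X]$ in Hermite tensors and also in cumulants. Comparing the two gives an identity of power series:
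\[
e^{\ip{z,X}}=\Big(\sum_{j\ge0}\frac{\ip{Y_j,z^{\otimes j}}}{j!}\Big)\exp\Big(\sum_{j\ge2}\frac{\ip{S_j,z^{\otimes j}}}{j}\Big).
\]
Its part of degree $k$ is
\begin{equation}\label{eq:expand}
X^{\otimes k}=k!\sum_{r\ge0}\ \sum_{\substack{j_0+\dots+j_r=k\\ j_0\ge0,\ j_1,\dots,j_r\ge2}}
\frac{\operatorname{Sym}(Y_{j_0}\otimes S_{j_1}\otimes\dots\otimes S_{j_r})}{r!\,j_0!\,j_1\cdots j_r},
\end{equation}
where $\operatorname{Sym}$ averages over permutations of the modes.

Consider one product $A=Y_{j_0}\otimes S_{j_1}\otimes\dots\otimes S_{j_r}$. Let $J$ consist of the first mode of each factor $S_{j_l}$. Fix a tensor $U$ on the modes outside $J$, and let $U(Y_{j_0})$ be its contraction with $Y_{j_0}$. The vector $A_{[J]}U$ is the image of $U(Y_{j_0})$ under a Kronecker product of matrices of norm at most one. Therefore
\[
\E|A_{[J]}U|^2\le\E\|U(Y_{j_0})\|_F^2\le j_0!\,\|U\|_F^2,
\]
and so $N(\operatorname{Sym}A)\le\sqrt{j_0!}$.

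The coefficients of $\exp(\sum_{j\ge2}u^j/j)$ are at most those of $\exp(\sum_{j\ge1}u^j/j)=1/(1-u)$, which equal one. Thus \eqref{eq:expand} gives
\[
N(X^{\otimes k})\le k!\sum_{j\ge0}(j!)^{-1/2}\le4\,k! .
\]
For $k=2$, the decomposition is $XX^\top=Y_2+S_2$.

For general $X$, choose a conditional expectation $X'$ of $X$ on a finite partition of $\R^d$ such that $\E\|X^{\otimes k}-X'^{\otimes k}\|_F^2\le s^{2k}$. This is possible by martingale convergence in $L^{2k}$. The vector $X'$ is centered and $s$-subgaussian. Apply the above to $cX'/s$, rescale, and add $X^{\otimes k}-X'^{\otimes k}$ to the term with $J=\emptyset$.\qed

\begin{remark}[Spectral \emph{vs} SoS certificates]\label{rem:sep}
Let $X=g\otimes h$, where $g,h$ are independent standard Gaussians in $\R^q$, so $d=q^2$. Viewing $v$ as a $q\times q$ matrix, we have $\E\ip{v,X}^4=3|v|^4+6\tr\big((vv^\top)^2\big)$. Hence $9|v|^4-\E\ip{v,X}^4$ is a positive multiple of the sum of the squared $2\times2$ minors of $v$.

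Now let $\Xi=(gg^\top-I)\otimes I$. Then $\E\ip{\Xi,XX^\top}=q^3+q^2$ and $\E\|\Xi\|_F^2=O(q^3)$. Every matrix $\E\,\Xi_{[J]}^\top\Xi_{[J]}$ has rank at most $q^2$, so the trace of its square root is $O(q^{5/2})$. By duality, $N(X^{\otimes2})\gtrsim d^{1/4}$.
\end{remark}

\subsection{From Population Certificates to Empirical Certificates}

\begin{lemma}\label{lem:sample}
Let $k\ge2$, $\eps\le1/2$ and $n\ge n_0(k,\eps)$. Let $X_1,\dots,X_n$ be independent copies of an $s$-subgaussian vector $X$ with mean $\mu$. With probability at least $0.99$, there is a set $\cG_0$ of at least $(1-\eps)n$ indices with the following properties. For every $a\ge1$ and every affine map $y(x)=L(x-\mu)+b$ with $\|L\|\le1$ and $|b|\le as$:
\begin{enumerate}[label=(\roman*),nosep]
\item For $j\le k$, the tensor with rows $n^{-1/2}y(X_i)^{\otimes j}$, $i\in\cG_0$, has $N\le(Cask)^j$.
\item If $k=2$, then $y(X_i)y(X_i)^\top=Y_i+S_i$ for $i\in\cG_0$, with $Y_i,S_i$ symmetric. Both $\sup_{\|U\|_F\le1}\frac1n\sum_{\cG_0}\ip{U,Y_i}^2$ and $\|\frac1n\sum_{\cG_0}S_i^2\|$ are at most $(Cas)^4$.
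\item If $y$ is real-valued and $j\in\{1,2\}$, then $|\frac1n\sum_{\cG_0}y(X_i)^j-\E y(X)^j|\le(Cask)^j\eps^{1-j/(2k)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Decompose $(X-\mu)^{\otimes j}$ by Theorem~\ref{thm:main} for each $j\le k$. There are fewer than $2^{k+1}$ terms $A^J$ in total, and each has $\E\|A^J\|_F^2\le d^k\|A^J\|_J^2$. Put $Q=2000(2d)^k/\eps$, and let $\mathcal E$ be the event that $\|A^J\|_F^2\le Q\|A^J\|_J^2$ for every term. By Markov's inequality, $\mathcal E$ fails with probability at most $\eps/1000$. Let $\cG_0$ index the samples in $\mathcal E$. It has the claimed size with probability at least $0.999$.

By the matrix Chernoff bound \cite{Tro12}, except with probability $2^{k+1}d^ke^{-n/(3Q)}$, every term satisfies
\[
\Big\|\frac1n\sum_{i\in\cG_0}A^J(X_i)_{[J]}^\top A^J(X_i)_{[J]}\Big\|\le2\|A^J\|_J^2 .
\]
This proves (i) and (ii) for $y(x)=x-\mu$. For general $y$, expand the tensor power and use Fact~\ref{fact:N}(c,d). In (ii), put all terms containing $b$ into $Y_i$.

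For (iii), consider $(X-\mu)1_{\mathcal E}$. By H\"older's inequality, its moments of order $j\in\{1,2\}$ in a unit direction differ from those of $X-\mu$ by at most $(s\sqrt{2k})^j\eps^{1-j/(2k)}$. It has subgaussian tails. Hence, with probability $0.999$, its empirical moments are within $Cs^j\sqrt{d/n}\le Cs^j\eps$ of their expectations in all unit directions \cite[Section 4.7]{Ver18}. Expanding $y^j$ completes the proof.
\end{proof}

\section{Finding the Certificate in the Presence of Outliers}

In this section $D=d^k$.

\begin{theorem}[Spectral filter for higher moments]\label{thm:filter}
Let $Z\in\R^n\otimes(\R^d)^{\otimes k}$ satisfy $N(n^{-1/2}Z_\cG)\le B$ for an unknown set $\cG$. Given $Z$, $B$, $\theta\in(0,1/2]$ and $\gamma\in(0,1)$, a deterministic algorithm computes $\theta$-safe weights $w$ with
\[
N(\sqrt w\,Z)\le(3/\theta)^{C\log(2/\gamma)}B .
\]
Its running time is $\tO\big(\theta^{-2}(n+D)D^{\omega-1+\gamma}\big)$.
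\end{theorem}

\subsection{One Phase of Rank Reduction}

Put $\lambda=2/\theta$.

\begin{lemma}\label{lem:phase}
Let $1\le m\le D$ and $0<m'\le m$. Suppose $Z$ has rank at most $m$ and is given in factored form, and suppose $N(\sqrt w\,Z_\cG)\le B$. We can compute a $\theta$-safe decrease $w'$ of $w$, and a tensor $Z'$ of rank at most $m'$ in factored form, such that
\[
N\big(\sqrt{w'}\,(Z-Z')\big)\le(\lambda+1)B.
\]
This takes $O(\theta^{-2}\sqrt{mD}/m')$ iterations, each of cost $\tO\big((mD)^{\omega/2}+(n+D)m^{\omega-1}\big)$.
\end{lemma}

\begin{proof}
Scale so that $B=1$, and put $F=\sqrt{mD}$. Write $T=\sqrt w\,Z$ for the current weights. By Fact~\ref{fact:N}(c), the bound $N(T_\cG)\le1$ persists as the weights decrease. By Fact~\ref{fact:N}(e), $\|T_\cG\|_F^2\le F$. Apply Lemma~\ref{lem:step} with $\sigma_i=\|T_i\|_F^2$ and $\eta=1$ to ensure that $\|T\|_F^2\le F/\theta$.

We maintain a tensor $Y$, initially zero, with $N(Y)\le\lambda$ and with column space inside that of $T$. Let $\Xi=T-Y$ and $e=\|\Xi\|_F^2$. The value $e$ will only decrease, so $e\le F/\theta$ throughout.

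While $e>m'$, find the flattening of $\Xi$ with the largest nuclear norm, and let $A$ be its polar factor. Then $N(A)\le1$ and $\ip{\Xi,A}=N^*(\Xi)$, and the column space of $A$ lies inside that of $T$. There are two cases.

\emph{Case 1: $\ip{\Xi,\lambda A-Y}\ge e/2$.} Replace $Y$ by $(1-\eta)Y+\eta\lambda A$, where $\eta=e/(8\lambda^2F)\le1$. Fact~\ref{fact:N}(e) gives $\|\lambda A-Y\|_F^2\le4\lambda^2F$. So the new error is at most
\[
e-\eta e+4\eta^2\lambda^2F=e-\frac{\theta^2e^2}{64F}.
\]

\emph{Case 2: $\ip{\Xi,\lambda A-Y}<e/2$.} Then
\[
\ip{\Xi,T}=e+\ip{\Xi,Y}>e/2+\lambda N^*(\Xi).
\]
Use the scores $\sigma_i=\max(0,\ip{\Xi_i,T_i})$, whose sum $\bar\sigma$ is at least $\ip{\Xi,T}$. If $\cG'$ is the set of inliers with positive score, then
\[
\sum_{i\in\cG}\sigma_i=\ip{\Xi,T_{\cG'}}\le N^*(\Xi)\le\theta\bar\sigma/2 .
\]
Lemma~\ref{lem:step} therefore gives $\delta_i$ with $\sum_i\delta_i\sigma_i\ge\bar\sigma/2\ge e/4$. Update the weights with $\eta=\theta e/(8F)\le1$. This multiplies row $T_i$ by $1-a_i$, where $\eta\delta_i/2\le a_i\le\eta\delta_i$. The new error is
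\[
e-2\sum_ia_i\sigma_i+\sum_ia_i^2\|T_i\|_F^2\le e-\frac{\eta e}4+\frac{\eta^2F}\theta=e-\frac{\theta e^2}{64F}.
\]
Finally, project $Y$ onto the new column space of $T$. This increases neither $N(Y)$ nor $e$.

In both cases $1/e$ grows by at least $\theta^2/(64F)$, which bounds the number of iterations. At the end, the $n\times D$ matrix $\Xi$ has at most $m'$ singular values above one. Let $\Xi'$ be the corresponding part of its singular value decomposition. Then
\[
N(T-\Xi')\le N(Y)+\|\Xi-\Xi'\|_\emptyset\le\lambda+1 .
\]
The tensor $\Xi'$ vanishes on rows of weight zero, so $\Xi'=\sqrt{w'}\,Z'$ for some $Z'$ of the same rank.

To implement an iteration, keep an orthonormal basis of the column space of $T$. Store $T$, $Y$ and $A$ by their coordinates in this basis, which form tensors with at most $mD$ entries. A singular value decomposition of an $a\times b$ matrix with $ab\le mD$ costs $\tO(ab\min(a,b)^{\omega-2})\le\tO((mD)^{\omega/2})$. Computing the scores and changing the basis require only operations on matrices of sizes $n\times m$, $m\times m$ and $m\times D$. These cost $\tO((n+D)m^{\omega-1})$.
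\end{proof}

\subsection{Combining the Phases: Proof of Theorem~\ref{thm:filter}}

Put $m_0=D$, $m_1=D^{1-\gamma}$, and $m_{l+1}=D(m_l/D)^{3/2}$ for $l\ge1$. Let $L$ be the first index with $m_L<1$, so $L=O(\log(2/\gamma))$.

Starting from $Z_0=Z$, apply Lemma~\ref{lem:phase} with ranks $m_l$ and $m_{l+1}$ and with the bound $B_l=(\lambda+2)^lB$. Call the output $Z_{l+1}$. By the triangle inequality, its inlier rows satisfy the hypothesis of the next phase. Since $Z_L=0$ and the weights only decrease, the final weights satisfy
\[
N(\sqrt w\,Z)\le\sum_{l<L}(\lambda+1)B_l\le(\lambda+2)^LB\le(3/\theta)^LB .
\]
The first phase has $O(\theta^{-2}D^\gamma)$ iterations. A later phase with $m=m_l$ has $O(\theta^{-2}D/m)$ iterations. Since $\omega\ge2$,
\[
\frac Dm\Big((mD)^{\omega/2}+(n+D)m^{\omega-1}\Big)\le D^\omega+(n+D)D^{\omega-1}.
\]
This gives the stated running time.\qed

\section{Fourth Moments at the Cost of the Sample Covariance}

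Let $\mathbb S$ be the Euclidean space of symmetric $d\times d$ matrices. For $U\in\mathbb S$, write $U\otimes U$ for the operator $U'\mapsto\ip{U,U'}U$ on $\mathbb S$.

\begin{theorem}\label{thm:fast}
Let $x_1,\dots,x_n\in\R^d$ with $n\ge d^2$. Suppose that for $i$ in an unknown set $\cG$ we have $x_ix_i^\top=Y_i+S_i$, where $Y_i,S_i\in\mathbb S$ and
\[
\frac2n\sum_{i\in\cG}Y_i\otimes Y_i\preceq I,\qquad\frac2n\sum_{i\in\cG}S_i^2\preceq I.
\]
There is a randomized algorithm running in time $\tO(nd^{\omega-1})$ that, with probability at least $0.99$, computes $\frac12$-safe weights with $\sum_iw_i\ip{v,x_i}^4\le C$ for all unit $v$.
\end{theorem}

Define $T:\mathbb S\to\R^n$ by $(TU)_i=\sqrt{w_i}\,x_i^\top Ux_i$. Let $M=T^\top T$, and let $M_\cG$ be the contribution of the inliers to $M$. The hypothesis gives
\begin{equation}\label{eq:inlier}
M_\cG\preceq I+\frac2n\sum_{i\in\cG}S_i\otimes S_i .
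\end{equation}
In particular $\tr M_\cG\le2d^2$. After one use of Lemma~\ref{lem:step} with $\sigma_i=w_i|x_i|^4$, we may assume $\tr M\le4d^2$. Points of weight zero are dropped.

\subsection{A Smooth Potential}

Fix a $d\times d$ matrix $\rho\succeq I/(2d)$ of trace one. Define the operator $R$ on $\mathbb S$ by $RU=(\rho U+U\rho)/2$. Then
\[
\ip{U,RU}=\tr(\rho U^2),\qquad I/(2d)\preceq R\preceq I,\qquad\tr R\le d.
\]
In this section $\lambda=100$ and $p=\lceil C\log n\rceil$. Let $\zeta>0$ be a random variable with distribution function $\psi$ and density
\[
\psi'(x)=c_p\,\frac{(4x)^{2p}}{(1+x)^{4p+2}},\qquad c_p=\Theta(\sqrt p).
\]
Then $\E\zeta^{-1}=1+1/(2p)$. Since $4x/(1+x)^2\le8/9$ for $x\le1/2$, we also have $\E[\zeta^{-1}1_{\zeta<1/2}]\le1/d$. The function $\psi'(x)/x^{2p}$ is decreasing, so
\begin{equation}\label{eq:psi}
x\psi'(x)\le3p\,\psi(x),\qquad \psi'(x)-\psi'(x')\le2p\,\frac{x-x'}x\,\psi'(x)\quad(0\le x'<x).
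\end{equation}
Define
\[
Q_y=(\lambda I+yR^{-1})^{-1},\qquad K_y=TQ_yT^\top,\qquad\Phi=\int_0^\infty\tr\psi(K_y)\,dy .
\]
We regard $\Phi$ as a function of $w$ and of an arbitrary positive definite $R$. Differentiating under the integral gives
\begin{align}
\sigma_i&:=w_i\,\partial_{w_i}\Phi=\int_0^\infty\big[K_y\psi'(K_y)\big]_{ii}\,dy,\label{eq:sigma}\\
V&:=\nabla_R\Phi=\int_0^\infty y\,(\lambda R+yI)^{-1}T^\top\psi'(K_y)\,T(\lambda R+yI)^{-1}\,dy.\label{eq:V}
\end{align}
Let $\bar\sigma=\sum_i\sigma_i$.

\begin{lemma}\label{lem:pot}
\leavevmode
\begin{enumerate}[label=(\alph*),nosep]
\item $V\succeq0$, $M\preceq\lambda I+V$, and $\tr(RV)=\Phi\le8d^2$.
\item $\Phi\le\bar\sigma\le3p\Phi$ and $\sum_{i\in\cG}\sigma_i\le\bar\sigma/50+3$.
\item For $\delta_i\in[0,1]$ and $0\le\eta\le1/2$, the update $w_i\leftarrow(1-\eta\delta_i)w_i$ leaves the potential at most $\Phi-\eta\sum_i\delta_i\sigma_i+24p^2\eta^2\Phi$.
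\end{enumerate}
\end{lemma}
\begin{proof}
Let $H_\zeta=R^{1/2}(M/\zeta-\lambda I)R^{1/2}$. The number of eigenvalues of $K_y$ above $\zeta$ equals the number of positive eigenvalues of $M-\zeta Q_y^{-1}$. By Sylvester's law of inertia, this is the number of eigenvalues of $H_\zeta$ above $y$. Integrating over $y$ and averaging over $\zeta$, we get
\[
\Phi=\E_\zeta\tr(H_\zeta)_+=\E_\zeta\min\{\tr(RV'):\ V'\succeq0,\ V'\succeq M/\zeta-\lambda I\}.
\]

(a) The minimum is attained at $V_\zeta=R^{-1/2}(H_\zeta)_+R^{-1/2}$. Its constraints do not involve $R$. So $\E V_\zeta$ is a supergradient of $\Phi$ in $R$, and hence equals $V$. This gives $V\succeq0$, $V\succeq M-\lambda I$ and $\tr(RV)=\Phi$. Taking $V'=M/\zeta$ shows that $\Phi\le2\tr M$.

(b) Let $\Pi_\zeta$ project onto the positive eigenspace of $H_\zeta$, and let $Z_\zeta=R^{1/2}\Pi_\zeta R^{1/2}$. Then $0\preceq Z_\zeta\preceq R$ and
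\[
\ip{M/\zeta-\lambda I,Z_\zeta}=\tr(H_\zeta)_+\ge0 .
\]
The operator $\E[Z_\zeta/\zeta]$ is a subgradient of $\Phi$ in $M$. Hence $\bar\sigma=\E[\ip{M,Z_\zeta}/\zeta]\ge\Phi$. The upper bound on $\bar\sigma$ follows from \eqref{eq:psi} and \eqref{eq:sigma}.

By \eqref{eq:inlier}, $\ip{M_\cG,Z_\zeta}\le\tr Z_\zeta+1$. So the inlier scores sum to at most $\E[\tr Z_\zeta/\zeta]+2$. When $\zeta\ge1/2$, we have
\[
\tr Z_\zeta/\zeta\le2\tr Z_\zeta\le(2/\lambda)\ip{M,Z_\zeta}/\zeta .
\]
The event $\zeta<1/2$ contributes at most one, because $\tr Z_\zeta\le d$.

(c) Fix $y$. The operator $Q_y^{1/2}MQ_y^{1/2}$ has the same nonzero eigenvalues as $K_y$. Under the update it becomes $B(\eta)=B(0)-\eta\Delta$, where $0\preceq\Delta\preceq B(0)\preceq2B(\eta)$. In an eigenbasis of $B(\eta)$ with eigenvalues $b_j$, we can write $\Delta_{jl}=\sqrt{b_jb_l}\,E_{jl}$ with $\|E\|\le2$. The formula for the second derivative of a trace function, together with \eqref{eq:psi}, gives
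\[
\frac{d^2}{d\eta^2}\tr\psi(B(\eta))=\sum_{j,l}\frac{\psi'(b_j)-\psi'(b_l)}{b_j-b_l}\,b_jb_lE_{jl}^2
\le6p^2\sum_{j,l}\big(\psi(b_j)+\psi(b_l)\big)E_{jl}^2 .
\]
The right side is at most $48p^2\tr\psi(B(0))$. Apply Taylor's theorem and integrate over $y$.
\end{proof}

The next lemma avoids the need to compute $V$. Put $\tau=500$, let $W$ be a centered Gaussian element of $\mathbb S$ with covariance $V$, and define the $d\times d$ matrix
\[
L=\E\big[W^2(\tau^2I+W^2)^{-1}\big].
\]
Then $0\preceq L\preceq I$ and $\tr(\rho L)\le\tr(RV)/\tau^2=\Phi/\tau^2$.

\begin{lemma}\label{lem:stein}
Let $0\le w'\le w$, and put $f(v)=(\sum_iw'_i\ip{v,x_i}^4)^{1/2}$ and $f^*=\max_{|v|=1}f(v)$. Then every unit vector $v$ satisfies
\[
f(v)\le\sqrt{\lambda+\tau^2}+2f^*\sqrt{v^\top Lv}.
\]
\end{lemma}
\begin{proof}
The matrix $A=(I+\mathrm iW/\tau)^{-1}$ is complex symmetric and has norm at most one. Put $U=\operatorname{Re}\E[(Av)(Av)^\top]$, so that $\|U\|_F\le1$. Gaussian integration by parts gives
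\[
\E\big[\ip{U,W}\,v^\top Av\big]=-\frac{\mathrm i}\tau\,\E\big[v^\top A\,(VU)\,Av\big].
\]
The left side has modulus at most $\ip{U,VU}^{1/2}$. The expectation on the right has real part $\ip{U,VU}$. Hence $\ip{U,VU}\le\tau^2$, and Lemma~\ref{lem:pot}(a) gives
\[
\sum_iw'_i(x_i^\top Ux_i)^2\le\ip{U,MU}\le\lambda+\tau^2 .
\]
Next, we have
\[
\ip{v,x}^2-x^\top Ux=\operatorname{Re}\E\big[\big(x^\top(v-Av)\big)\big(x^\top(v+Av)\big)\big].
\]
For a complex vector $a$, splitting into real and imaginary parts shows that $(\sum_iw_i'|x_i^\top a|^4)^{1/2}\le f^*|a|^2$. By Cauchy--Schwarz, the last display therefore has $L^2(w')$-norm at most $2f^*\,\E|v-Av|$. Finally, $\E|v-Av|^2=v^\top Lv$.
\end{proof}

\subsection{Implicit Computation}

We use the following case of the mini-batch Katyusha method.

\begin{fact}[{\cite[Section 5]{AZ18}}]\label{fact:kat}
Let $a_1,\dots,a_n\in\R^m$, $\Lambda=\sum_i|a_i|^2$ and $1\le b\le n$. The expected optimality gap of $\sum_i(\ip{a_i,u}-c_i)^2+|u|^2$ can be reduced to a $\delta$ fraction of its initial value with
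\[
O\big((n+b\sqrt\Lambda+\sqrt{n\Lambda})\log(1/\delta)\big)
\]
gradients of individual summands. These are requested in batches of size $b$, with $O(m)$ further operations per batch.
\end{fact}

\begin{lemma}\label{lem:impl}
In time $\tO(nd^{\omega-1})$, with failure probability an arbitrarily small inverse polynomial in $n$, we can compute $\tilde\sigma_i\ge0$ and $0\preceq\tilde L\preceq I$ such that
\[
|\tilde\sigma_i-\sigma_i|\le\sigma_i/10+1/n\quad\text{for all }i,\qquad\|\tilde L-L\|\le10^{-3}.
\]
\end{lemma}
\begin{proof}
\emph{Discretization.} Substitute $y=e^u$ in \eqref{eq:sigma} and \eqref{eq:V}. For $|\operatorname{Im}u|\le\pi/2$, the matrix $K_y$ has positive semidefinite Hermitian part, and $\|K_y\|\le4d^2\min(1,1/|y|)$. Thus $(I+K_y)^{-1}$ and $(I-K_y)(I+K_y)^{-1}$ are contractions. It follows that
\[
\|4K_y(I+K_y)^{-2}\|\le\min(2,4\|K_y\|).
\]
Both integrands are therefore analytic in this strip and bounded there by $n^{O(1)}e^{-|\operatorname{Re}u|}$. The trapezoidal rule with step $h$ has error $n^{O(1)}e^{-\pi^2/h}$ \cite[Theorem 5.1]{TW14}. So $O(\log^2n)$ nodes with positive weights give any inverse polynomial accuracy.

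\emph{Sampling.} Let $\varphi(x)=\sqrt{c_p}\,(4x)^p(1+x)^{-2p-1}$, so that $\varphi^2=\psi'$. The matrices integrated in \eqref{eq:sigma} and \eqref{eq:V} have the form $\Gamma_y\Gamma_y^\top$, with
\[
\Gamma_y=\varphi(K_y)TQ_y^{1/2}\qquad\text{and}\qquad\Gamma_y=\sqrt y\,(\lambda R+yI)^{-1}T^\top\varphi(K_y)
\]
respectively. Apply $\Gamma_y$ to an independent Gaussian at each node, and sum with the square roots of the quadrature weights. Up to inverse polynomial error, the first choice gives a Gaussian vector with coordinate variances $\sigma_i$, and the second gives a sample of $W$.

Average over $O(\log n)$ samples. Chi-squared concentration gives the $\tilde\sigma_i$, and the matrix Hoeffding inequality \cite{Tro12} gives $\tilde L$. Small errors in $W$ are harmless, since $W^2(\tau^2I+W^2)^{-1}=I-\operatorname{Re}(I+\mathrm iW/\tau)^{-1}$ is Lipschitz in operator norm.

\emph{Applying $\varphi(K_y)$.} Apart from a scalar of size $n^{O(1)}$, this matrix is a product of $2p+1$ contractions, each equal to $(I+K_y)^{-1}$ or to $I-(I+K_y)^{-1}$. It suffices to apply each of them with inverse polynomial error. We have $(I+K_y)^{-1}c=c-TQ_y^{1/2}u$, where $u$ minimizes $|TQ_y^{1/2}u-c|^2+\|u\|_F^2$. Use Fact~\ref{fact:kat} with $\Lambda\le\tr M\le4d^2$ and $b=d$, followed by Markov's inequality. This requires $\tO(n/d)$ batches.

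Rotate the data once into an eigenbasis of $\rho$, so that functions of $R$ act entrywise. A batch then requires $x_i^\top Ux_i$ for $d$ points, and a linear combination of the corresponding $d$ matrices $x_ix_i^\top$. Both are products of $d\times d$ matrices. The total cost is $\tO((n/d)\,d^\omega)$.
\end{proof}

\subsection{The Algorithm: Proof of Theorem~\ref{thm:fast}}

We make polylogarithmically many calls to Lemma~\ref{lem:impl}, so we may assume that they all succeed. Run $r=\lceil1000\log d\rceil$ rounds. In round $j$, set
\[
E_j=\exp\Big(\sum_{l<j}\tilde L_l\Big),\qquad\rho=\frac{E_j}{2\tr E_j}+\frac I{2d}.
\]
While $\tilde\sigma:=\sum_i\tilde\sigma_i$ exceeds $100$, apply Lemma~\ref{lem:step} to the scores $\tilde\sigma_i$ with $b=\tilde\sigma/4$ and $\eta=1/(144p^2)$, and then recompute the scores. When this loop ends, let $L_j$ be the current matrix $L$, and compute its estimate $\tilde L_j$.

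\emph{The inner loop.} If $\tilde\sigma>100$, then $\bar\sigma\le1.13\,\tilde\sigma$. By Lemma~\ref{lem:pot}(b), the estimated inlier scores sum to at most $1.1(\bar\sigma/50+3)+1\le\tilde\sigma/4$. So the step is safe. It has $\sum_i\delta_i\tilde\sigma_i\ge\tilde\sigma/2$, and hence $\sum_i\delta_i\sigma_i\ge\bar\sigma/3\ge\Phi/3$. By Lemma~\ref{lem:pot}(c), it multiplies $\Phi$ by at most $1-\eta/6$. Since $\bar\sigma\le3p\Phi$, the loop ends after $O(p^2\log n)$ steps. At that point $\Phi\le\bar\sigma\le113$.

\emph{The outer loop.} At the end of round $j$,
\[
\frac{\tr(E_j\tilde L_j)}{\tr E_j}\le2\tr(\rho L_j)+10^{-3}\le\frac{226}{\tau^2}+10^{-3}\le0.002 .
\]
The Golden--Thompson inequality and $e^{\tilde L_j}\preceq I+2\tilde L_j$ give $\tr E_{j+1}\le1.004\tr E_j$. Therefore $\|\sum_j\tilde L_j\|\le\log d+0.004\,r$, and so $\frac1r\sum_jL_j\preceq0.006\,I$.

Let $w'$ be the final weights, and let $v$ be a unit vector attaining $f^*$. Some round $j$ has $v^\top L_jv\le1/16$. Lemma~\ref{lem:stein} for that round gives $f^*\le\sqrt{\lambda+\tau^2}+f^*/2$. Hence $f^*\le C$.\qed

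\section{Algorithmic Implications of Theorem~\ref{thm:main}}

\subsection{Mean and Covariance Estimation: Proof of Theorem~\ref{thm:alg}}\label{sec:mean}

Let $X_i$ be the clean samples and $x_i$ the observed ones. Let $\cG$ consist of the uncorrupted indices in the set $\cG_0$ of Lemma~\ref{lem:sample}. At most $3\eps n$ indices lie outside $\cG$. Hence, for any $\frac12$-safe weights, the measures $\sum_iw_i\delta_{x_i}$ and $\frac1n\sum_{\cG_0}\delta_{X_i}$ differ by a signed measure of total variation $O(\eps)$.

Let $y$ be a real-valued affine function as in Lemma~\ref{lem:sample}, with $a=O(1)$. Apply H\"older's inequality to this signed measure, and use parts (i) and (iii) of the lemma. For $K\ge1$ and $j\in\{1,2\}$, we obtain
\begin{equation}\label{eq:holder}
\sum_iw_iy(x_i)^{2k}\le(Ksk)^{2k}
\ \Longrightarrow\
\Big|\sum_iw_iy(x_i)^j-\E y(X)^j\Big|\le(CKsk)^j\eps^{1-j/(2k)} .
\end{equation}

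The bounded-covariance estimator of \cite{DHL19} finds, in time $\tO(nd)$ and with probability $0.99$, a point $\mu_0$ with $|\mu_0-\mu|\le Cs$. By Lemma~\ref{lem:sample}(i), we may apply Theorem~\ref{thm:filter} to the rows $(x_i-\mu_0)^{\otimes k}$, with $B=(Csk)^k$ and $\theta=1/2$. By Fact~\ref{fact:N}(a), the hypothesis of \eqref{eq:holder} then holds with $K=C_\gamma$ for $y(x)=\ip{v,x-\mu}$ and every unit $v$. The claimed bounds follow for
\[
\widehat\mu=\frac{\sum_iw_ix_i}{\sum_iw_i},\qquad\widehat\Sigma=\sum_iw_i(x_i-\widehat\mu)(x_i-\widehat\mu)^\top .
\]
For $k=2$, instead apply Theorem~\ref{thm:fast} to the points $(x_i-\mu_0)/(Cs)$. Its hypothesis holds by Lemma~\ref{lem:sample}(ii).\qed

\subsection{Covariance-Aware Estimation and Linear Regression}

A vector $X$ with covariance $\Sigma\succ0$ is \emph{$s$-hypercontractive} if $\Sigma^{-1/2}X$ is $s$-subgaussian. We take $s\ge1$.

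\begin{theorem}\label{thm:hyper}
In the setting of Theorem~\ref{thm:alg}, suppose instead that $X$ is $s$-hypercontractive, that $I\preceq\Sigma\preceq\kappa I$ for a known $\kappa\ge2$, and that $\delta:=C_\gamma s^2k^2\eps^{1-1/k}\le1/4$. In time $\tO(n^{\omega+\gamma}\log\kappa)$, with probability at least $0.9$, we can compute $\widehat\mu$ and $\widehat\Sigma$ with
\[
|\Sigma^{-1/2}(\widehat\mu-\mu)|\le C_\gamma sk\,\eps^{1-1/(2k)},\qquad(1-\delta)\Sigma\preceq\widehat\Sigma\preceq(1+\delta)\Sigma .
\]
Moreover, write $X=(X',Y)$ with $Y$ scalar, and let $\beta^*$ minimize $\ell(\beta)=\E(Y-\ip{\beta,X'})^2$. We can also compute $\widehat\beta$ with $\ell(\widehat\beta)\le(1+2\delta^2)\,\ell(\beta^*)$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:sample} to $\Sigma^{-1/2}X$.Compute $\mu_0$ as in Section~\ref{sec:mean}, so that $|\mu_0-\mu|\le C\sqrt\kappa$. Put $z(x)=(x-\mu_0,1)$ and $\Gamma=\E z(X)z(X)^\top$. Then $I/(C\kappa)\preceq\Gamma\preceq C\kappa I$. We maintain a matrix $\widehat\Gamma\succeq\Gamma$, initially $C\kappa I$.

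As a function of $\Sigma^{-1/2}x$, the map $\widehat\Gamma^{-1/2}z(x)$ has the form allowed in Lemma~\ref{lem:sample}. Run Theorem~\ref{thm:filter} on its $k$-th tensor powers with $\theta=1/2$, and put $\Gamma_w=\sum_iw_iz(x_i)z(x_i)^\top$. If the constant in the definition of $\delta$ is large enough, \eqref{eq:holder} gives
\[
-\tfrac\delta{10}\widehat\Gamma\preceq\Gamma_w-\Gamma\preceq\tfrac\delta{10}\widehat\Gamma .
\]
Replace $\widehat\Gamma$ by $\Gamma_w+\widehat\Gamma/4$, which lies between $\Gamma$ and $\Gamma+\widehat\Gamma/2$. After $O(\log\kappa)$ repetitions, $\widehat\Gamma\preceq3\Gamma$.

One more run gives weights that satisfy the hypothesis of \eqref{eq:holder}, with $K=C_\gamma$, for every affine $y$ with $\E y(X)^2\le1$. They also satisfy $(1-\delta)\Gamma\preceq\Gamma_w\preceq(1+\delta)\Gamma$. The estimators of Section~\ref{sec:mean} now have the claimed errors.

Let $\widehat\beta$ minimize the weighted squared loss. Put $u=(\widehat\beta-\beta^*,0)$ and $r=(-\beta^*,1)$, and let $H$ and $H_w$ be the true and weighted second moment matrices of $X$. The bounds on $\Gamma_w$ give $(1-\delta)H\preceq H_w\preceq(1+\delta)H$. The normal equations give $u^\top Hr=0$ and $u^\top H_w(r-u)=0$. Hence
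\[
(1-\delta)\,u^\top Hu\le u^\top(H_w-H)r\le\delta\sqrt{u^\top Hu\cdot\ell(\beta^*)} .
\]
Since $\ell(\widehat\beta)=\ell(\beta^*)+u^\top Hu$, the last claim follows.
\end{proof}

\subsection{List-Decodable Mean Estimation}

\begin{theorem}\label{thm:list}
Fix $k\ge2$ and $\gamma\in(0,1)$, and suppose $s$ and $\alpha\le1/2$ are known. Among $n$ points, suppose $\alpha n\ge n_0(k,1/2)$ are independent samples from an $s$-subgaussian distribution with mean $\mu$, and the others are arbitrary. In time $\tO(\alpha^{-4}n^{\omega+1+\gamma})$ we can compute a list of $O(1/\alpha)$ points. With probability at least $0.9$, one of them is within $C_\gamma sk\,\alpha^{-C_\gamma/k}$ of $\mu$.
\end{theorem}

In particular, this applies to any subgaussian component of a mixture that contributes at least $\alpha n$ of the samples.

\begin{proof}
Let $\cG$ be the set of inliers given by Lemma~\ref{lem:sample}, so $|\cG|=an$ with $a\ge\alpha/2$. Consider the $n^2$ rows $(x_i-x_j)^{\otimes k}$. By Fact~\ref{fact:N}(c,d), those indexed by $\cG^2$ satisfy the hypothesis of Theorem~\ref{thm:filter} with $B=(Csk)^k$. Run the filter with $\theta=\alpha^2/8$. At least half of the weight on $\cG^2$ survives. Hence the set $E$ of pairs with weight at least $1/(4n^2)$ contains a quarter of $\cG^2$.

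Call a set of pairs \emph{light} if, for every unit $v$, the sum of $\ip{v,x_i-x_j}^{2k}$ over the set is at most $n^2(C_\gamma sk)^{2k}\alpha^{-C_\gamma}$. The set $E$ is light. Lightness also has a closure property. Given a light set, consider the pairs $(j,l)$ for which at least $\alpha^{O(1)}n$ indices $i$ have both $(i,j)$ and $(i,l)$ in the set. These pairs form a light set, with a larger $C_\gamma$, as one sees by averaging the triangle inequality over $i$.

Let $\beta=10^{-5}\alpha^3$ and $S_i=\{j:(i,j)\in E\}$. Say that $j$ and $l$ are \emph{linked} if at least $\beta n$ of the sets $S_i$ contain both. The linked pairs are light. On average over $i$, the set $S_i$ contains at most $\beta n^2$ unlinked ordered pairs. Also, $|S_i\cap\cG|\ge an/8$ for at least an $a/8$ fraction of all $i$. So at least an $a/16$ fraction of the indices $i$ have $|S_i\cap\cG|\ge an/8$ and at most $16\beta n^2/a$ unlinked pairs in $S_i$.

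Let $S'_i$ consist of the points of $S_i$ that are linked to at least two thirds of $S_i$. For an index $i$ as above, $|S_i\setminus S'_i|\le384\beta n/a^2\le an/16$. Any two points of $S'_i$ have at least $|S_i|/3$ common links, so $S'_i\times S'_i$ is light. By Jensen's inequality, the means of $S'_i$ and $S'_i\cap\cG$ differ by at most $C_\gamma sk\,\alpha^{-C_\gamma/k}$. By Jensen's inequality and Lemma~\ref{lem:sample}(i), the second mean is within $Csk\,\alpha^{-1/(2k)}$ of $\mu$.

Output the means of the nonempty sets $S'_i$ for $O(1/\alpha)$ random indices $i$. The links are computed by one matrix product, so the running time is within the stated bound.
\end{proof}

\section{Conclusions and Open Problems}

Subgaussian moments of every order have certificates made of flattening norms. A sequence of singular value decompositions finds them, even from corrupted data. Two questions remain.

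\paragraph{Faster Algorithms?}
Theorem~\ref{thm:fast} never forms the lifted data, whereas Theorem~\ref{thm:filter} does. Is there an implicit algorithm for every $k$? For $k=2$, can the factor $d^{\omega-2}$ be removed? The additional factor of $n$ in Theorem~\ref{thm:list} comes from using all pairs, and may also be avoidable.

\paragraph{Optimal Dependence on the Order?}
The factor $k!$ in our proof comes from inverting a conditional moment generating function. We do not know whether $N(X^{\otimes k})\le(Cs\sqrt k)^k$ always holds. If it does, spectral certificates match the SoS certificates of \cite{DHPT24} up to a universal constant.

\begin{thebibliography}{DKKPP22b}\small
\bibitem[ADV+25]{ADV25} J.~Alman, R.~Duan, V.~Vassilevska Williams, Y.~Xu, Z.~Xu, R.~Zhou. More asymmetry yields faster matrix multiplication. SODA, 2025.
\bibitem[AZ18]{AZ18} Z.~Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. JMLR, 2018.
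\bibitem[BGKS23]{BGKS23} J.~Banks, J.~Garza-Vargas, A.~Kulkarni, N.~Srivastava. Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time. Found.\ Comput.\ Math., 2023.
\bibitem[BL76]{BL76} H.~Brascamp, E.~Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. J.\ Funct.\ Anal., 1976.
\bibitem[BP21]{BP21} A.~Bakshi, A.~Prasad. Robust linear regression: optimal rates in polynomial time. STOC, 2021.
\bibitem[CDGW19]{CDGW19} Y.~Cheng, I.~Diakonikolas, R.~Ge, D.~Woodruff. Faster algorithms for high-dimensional robust covariance estimation. COLT, 2019.
\bibitem[DHL19]{DHL19} Y.~Dong, S.~Hopkins, J.~Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS, 2019.
\bibitem[DHPT24]{DHPT24} I.~Diakonikolas, S.~Hopkins, A.~Pensia, S.~Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv, October 2024.
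\bibitem[DKKPP22a]{DKKPP22a} I.~Diakonikolas, D.~Kane, S.~Karmalkar, A.~Pensia, T.~Pittas. Robust sparse mean estimation via sum of squares. COLT, 2022.
\bibitem[DKKPP22b]{DKKPP22b} I.~Diakonikolas, D.~Kane, S.~Karmalkar, A.~Pensia, T.~Pittas. List-decodable sparse mean estimation via difference-of-pairs filtering. NeurIPS, 2022.
\bibitem[DKPP24]{DKPP24} I.~Diakonikolas, S.~Karmalkar, S.~Pang, A.~Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426.
\bibitem[DL22]{DL22} J.~Depersin, G.~Lecu\'e. Robust sub-Gaussian estimation of a mean vector in nearly linear time. Ann.\ Statist., 2022.
\bibitem[HL18]{HL18} S.~Hopkins, J.~Li. Mixture models, robustness, and sum of squares proofs. STOC, 2018.
\bibitem[HSSS16]{HSSS16} S.~Hopkins, T.~Schramm, J.~Shi, D.~Steurer. Fast spectral algorithms from sum-of-squares proofs. STOC, 2016.
\bibitem[HST26]{HST26} D.~Hua, A.~Song, S.~Tudose. On Talagrand's convexity conjecture. Preprint, 2026.
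\bibitem[HT26]{HT26} S.~Hopkins, S.~Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303.
\bibitem[KSS18]{KSS18} P.~Kothari, J.~Steinhardt, D.~Steurer. Robust moment estimation and improved clustering via sum of squares. STOC, 2018.
\bibitem[LL22]{LL22} A.~Liu, J.~Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.
\bibitem[LP91]{LP91} F.~Lust-Piquard, G.~Pisier. Non commutative Khintchine and Paley inequalities. Ark.\ Mat., 1991.
\bibitem[LY20]{LY20} J.~Li, G.~Ye. Robust Gaussian covariance estimation in nearly-matrix multiplication time. NeurIPS, 2020.
\bibitem[ST21]{ST21} D.~Steurer, S.~Tiegel. SoS degree reduction with applications to clustering and robust moment estimation. SODA, 2021.
\bibitem[Sto26]{Sto26} A.~Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105.
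\bibitem[Tal21]{Tal21} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2021.
\bibitem[Tro12]{Tro12} J.~Tropp. User-friendly tail bounds for sums of random matrices. Found.\ Comput.\ Math., 2012.
\bibitem[TW14]{TW14} L.~Trefethen, J.~Weideman. The exponentially convergent trapezoidal rule. SIAM Review, 2014.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem[vH25]{vH25} R.~van Handel. On the subgaussian comparison theorem. Preprint, 2025.
\end{thebibliography}

\end{document}
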